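# The Best Worst-Case Rate of Partial Linearization with Smooth Local Models and Exact Line Search on High-Dimensional Composite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patriksson's partial linearization algorithm contains a freely chosen convex function $f$. We determine how much this choice can achieve, under exact line searches, when the objective is the sum of a convex function and a smooth, strongly convex function with condition number $\kappa$. The function $f$ may depend on the iteration number, the current point, first order data there, and $o(n)$ bits of arbitrary further information per iteration, where $n$ is the dimension. Its gradient must have a Lipschitz constant independent of $n$. In high dimensions, no such choice improves the worst-case factor $((\kappa-1)/(\kappa+1))^2$, which a quadratic $f$ attains. The conclusion fails with $O(n)$ bits. It also fails without the nondifferentiable term: for a prescribed starting point, a sufficiently large feasible set and extreme point subproblem solutions, one objective-independent $f$ attains the accelerated rate over a prescribed number of iterations, at most $n/2$.

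**Key Words.** Partial linearization, lower complexity bounds, exact line search, variable metrics, limited memory, composite optimization.

## 1. Introduction

This paper asks how fast the partial linearization algorithm of Patriksson (Ref. 1) can be made by a good choice of its approximating function. We consider the problem

$$\text{(NP)}\qquad \min_{x\in\mathbf X}\ T(x)=g(x)+h(x),$$

where $\mathbf X\subset\Re^n$ is compact and convex, $g:\Re^n\to\Re$ is convex, and $h:\Re^n\to\Re$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, $0<\mu<L$. Norms are Euclidean. We denote the solution by $x^*$ and the optimal value by $T^*$, and put

$$\kappa=L/\mu,\qquad \rho=(\kappa-1)/(\kappa+1).$$

At a point $y$, the algorithm selects a convex function $f(\cdot,y)$, linearizes $h-f(\cdot,y)$, solves the resulting subproblem, and searches along the line towards its solution. The choices $f=0$ and $f=\frac c2\|x-y\|^2$ give the subproblems of Mine and Fukushima (Refs. 2 and 3). Ref. 1 establishes convergence for general $f$, and proposes rates and good choices of $f$ as subjects for further study.

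For the quadratic choice, Taylor, Hendrickx and Glineur (Ref. 4) proved that the best $c$ multiplies the error by at most $\rho^2$ per iteration. De Klerk, Glineur and Taylor (Ref. 5) had obtained this factor for steepest descent, where the classical planar zigzag attains it (Akaike, Ref. 6). These results concern particular methods. Oracle lower bounds cannot show that $\rho^2$ is optimal over the choice of $f$, since accelerated methods solve (NP) faster (Ref. 7).

Lower bounds for restricted classes are known for stationary linear iterations (Ref. 8), predetermined steplengths (Ref. 9), and certain exact subspace methods (Ref. 10). In the bound for Bregman methods in Ref. 11, the kernel belongs to the hard instance and is not chosen by the method. Memory lower bounds such as that of Ref. 12 concern nonsmooth problems and count all stored bits, including those of the iterate.

We show that $\rho^2$ is optimal, in high dimensions and under exact line searches, among all uniformly smooth $f$ determined by local data and $o(n)$ further bits. To our knowledge, this is the first exact result of this kind in which the method designs its own nonlinear, position-dependent model.

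The main difficulty is that $f$ can use the digits of the iterate as memory. Section 4 shows that this can in fact produce acceleration when $g=0$. The construction in Section 2 prevents it by forcing the iterates through prescribed points.

## 2. The Algorithm and Its Best Rate

Given $y$ and a differentiable convex function $f(\cdot,y)$ on $\Re^n$, put

$$\psi(d)=f(y+d,y)-f(y,y)-\nabla_xf(y,y)^{\mathrm T}d.$$

Then $\psi$ is convex and nonnegative, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Up to a constant, the subproblem at $y=x^{(l)}$ is

$$\min_{x\in\mathbf X}\ g(x)+\nabla h(y)^{\mathrm T}(x-y)+\psi(x-y).\tag{1}$$

Let $\overline x^{(l)}$ be a solution. As in Ref. 1, the point $x^{(l+1)}$ minimizes $T$ over the whole feasible part of the ray from $x^{(l)}$ through $\overline x^{(l)}$. If $x^{(l)}$ solves (1), it is optimal and the sequence remains there.

The *local data* at $y$ are

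$$\bigl(y,\ T(y),\ \nabla h(y),\ \nabla^\circ T(y)\bigr),$$

where $\nabla^\circ T(y)$ is the subgradient of least norm.

Let $J\ge1$ be an integer and let $\Lambda\ge1$. A *rule of size $J$ and curvature $\Lambda$* assigns a convex function $f(\cdot,y)$ with a $\Lambda L$-Lipschitz gradient to every iteration number $l$, every index $j\in\{1,\dots,J\}$, and every value of the local data. The dependence on the data need only be Borel measurable. The rule may be tailored to $\mu$, $L$, $\mathbf X$, the starting point and the number of iterations.

A *run* uses an arbitrary index $j$ and an arbitrary solution of (1) in each iteration. The index may be chosen with complete knowledge of the problem, so it represents $\log_2J$ bits of memory or advice. An objective-independent function $f$ in Ref. 1, with a $\Lambda L$-Lipschitz gradient in $x$, defines a rule of size one.

We first record the known upper bound.

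**Theorem 2.1** Let $f(x,y)=\frac{L+\mu}{4}\|x-y\|^2$ and $\|x^{(0)}-x^*\|\le R$. Then

$$T(x^{(l)})-T^*\le 2LR^2\rho^{2l-2},\qquad l\ge1.$$

**Proof** The solution $\overline x$ of (1) is a proximal gradient step of length $1/A$, where $A=(L+\mu)/2$. By Theorems 3.1 and 3.3 of Ref. 4,

$$\|\overline x-x^*\|\le\rho\|y-x^*\|,\qquad T(\overline x)-T^*\le\rho^2\,(T(y)-T^*).$$

The line search does at least as well as $\overline x$. In the first iteration, comparing $\overline x^{(0)}$ with $x^*$ in (1) gives

$$T(\overline x^{(0)})-T^*\le\tfrac A2R^2+\tfrac{L-A}{2}\|\overline x^{(0)}-x^{(0)}\|^2\le2LR^2.\qquad\square$$

The main result is the matching lower bound.

**Theorem 2.2** Let $0<r<\rho$. There are constants $c,C>0$, depending only on $r$ and $\kappa$, with the following property. Assume that $\mathbf X$ contains the ball of radius $R$ around $x^{(0)}$, that $N\ge1$, and that

$$n\ge C\Lambda^2\log(2NJ).\tag{2}$$

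For every rule of size $J$ and curvature $\Lambda$ there is a problem (NP), with $h$ quadratic and $\|x^{(0)}-x^*\|\le R$, on which every run satisfies

$$T(x^{(l)})-T^*=c\,\Lambda^{-2}LR^2\,r^{2l},\qquad l=1,\dots,N.\tag{3}$$

For fixed $r$, $\kappa$ and $\Lambda$, condition (2) allows both $J$ and $N$ to be exponential in $n$.

The proof hides a planar zigzag by a random rotation, a standard device in lower bounds (see, e.g., Ref. 13). We use it in the following form.

**Lemma 2.1** Let $n\ge4$, let $O$ be a uniformly distributed orthogonal matrix, and let $0<\theta<1$. Let $W$ be a fixed subspace of dimension at most three, and $u$ a fixed unit vector whose projection on $W$ has norm at most $2\theta$. If the vector $\xi$ is a Borel function of the restriction of $O$ to $W$, then

$$\Pr\bigl\{|\xi^{\mathrm T}Ou|>3\theta\|\xi\|\bigr\}\le2\exp\bigl(-(n-3)\theta^2/2\bigr).$$

**Proof** Write $u=u'+u''$, with $u'\in W$ and $u''\perp W$. Then $|\xi^{\mathrm T}Ou'|\le2\theta\|\xi\|$. Given the restriction of $O$ to $W$, the vector $\xi$ is fixed and $Ou''$ is uniform on a sphere of radius at most one in $(OW)^\perp$. For a unit vector $a$, the cap $\{x:a^{\mathrm T}x\ge\theta\}$ of the unit sphere in $\Re^m$ has normalized measure at most $\exp(-m\theta^2/2)$ [Ball, Ref. 14, Lemma 2.2]. We apply this with $m\ge n-3$. $\square$

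**Proof of Theorem 2.2** After translation and scaling, $x^{(0)}=0$, $L=1$ and $R=2$. Put

$$A=\frac{1+\mu}{2},\qquad \eta=\frac{A(\rho-r)}3,\qquad B=(A+\eta)r,\qquad \theta=\frac{\eta^2r(1-r)}{20\Lambda}.$$

Then

$$\eta\le1/6,\qquad B+2\eta\le A\rho,\qquad \Lambda\theta\le\eta/480.\tag{4}$$

*Step 1: The problem.* Let $e_1,\dots,e_4$ be the first four columns of an orthogonal matrix $O$, to be chosen later. Write $e=e_1+e_2$, and let $\Pi$ be the orthogonal projection on $\{e_1,e_2\}^\perp$. Define

$$H=A\mathbf I-B(e_1e_2^{\mathrm T}+e_2e_1^{\mathrm T})+\eta(ee_3^{\mathrm T}+e_3e^{\mathrm T}).$$

By (4),

$$\|H-A\mathbf I\|\le B+\sqrt2\,\eta<A\rho,\tag{5}$$

so the eigenvalues of $H$ lie between $\mu$ and $1$.

Let $\gamma$ be the piecewise linear interpolant of $\eta s^2/2$ at the points $0$ and $\pm\theta r^k$, $k\in\mathbb Z$. It is convex, with $\gamma(s)\ge\eta s^2/2$ and $\gamma'(0)=0$. At a positive interpolation point $s$,

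$$\partial\gamma(s)=\Bigl[\eta s\tfrac{1+r}{2},\ \eta s\tfrac{1+1/r}{2}\Bigr]\supset\Bigl\{t:\ |t-\eta s|\le\eta s\tfrac{1-r}{2}\Bigr\}.\tag{6}$$

With $s_i=e_i^{\mathrm T}x$ and $t_+=\max\{t,0\}$, set

$$\begin{aligned}
h(x)&=\tfrac12(x-e_3)^{\mathrm T}H(x-e_3)+s_4/\theta,\\
g(x)&=\gamma(s_1)+\gamma(s_2)+\theta^{-1}\bigl[\|\Pi(x-e_3)\|+(s_1-\theta r)_++(s_2-\theta r^2)_+\bigr]-s_4/\theta.
\end{aligned}$$

The terms in $s_4$ cancel in $T$ and in (1); they serve to mask $\nabla h$. The remaining terms are nonnegative and vanish at $e_3$. Hence $x^*=e_3$ and $T^*=0$. We call the two positive-part terms the *walls*.

Let $u_k=e_1$ for odd $k$ and $u_k=e_2$ for even $k$. Define $y_0=0$ and

$$y_k=e_3+\theta r^k(u_k+ru_{k+1}),\qquad k\ge1.$$

These points are feasible, the walls vanish at them, and

$$T(y_k)=\tfrac12(A+\eta)(1-r^2)\,\theta^2r^{2k},\qquad k\ge1.$$

To prove (3), it therefore suffices to choose $O$ so that every run has $x^{(k)}=y_k$ for $k\le N$.

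*Step 2: The local data at $y_k$, $k\ge1$.* Put $\sigma=\theta r^k$. Since $Ar-B=-\eta r$,

$$H(y_k-e_3)=\sigma\bigl[(A-Br)u_k-\eta r\,u_{k+1}+\eta(1+r)e_3\bigr].\tag{7}$$

The set $\partial T(y_k)$ is the product of an interval along $u_k$, an interval along $u_{k+1}$, and a ball in the range of $\Pi$. By (6) and (7), the first interval is positive and the other two factors contain zero. Thus $\nabla^\circ T(y_k)$ is a multiple of $u_k$, with a coefficient independent of $O$.

All vectors in the local data therefore belong to

$$W_k=\operatorname{span}\{u_k,\ y_k,\ \nabla h(y_k)\}=\operatorname{span}\{u_k,\ e_3+a_3u_{k+1},\ e_4+a_4u_{k+1}\},$$

where

$$a_3=\sigma r,\qquad a_4=-\theta\sigma\eta r\,[1+\sigma(1+r)].$$

Both numbers have absolute value at most $\theta$. Hence $|u_{k+1}^{\mathrm T}x|\le2\theta\|x\|$ on $W_k$, so the projection of $u_{k+1}$ on $W_k$ has norm at most $2\theta$.

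Fix an index $j$, and let $\psi$ be given by the rule at $y_k$ in iteration $k$. Apart from a constant and the walls, the objective of (1) on the line $y_k-\tau u_k$ is

$$\varphi(\tau)=\gamma(\sigma-\tau)-\tau\sigma(A-Br)+\psi(-\tau u_k).$$

This function is convex and coercive, and its right derivative at zero is negative. Its smallest minimizer $\overline\tau$ is therefore positive. From $\varphi(\overline\tau)\le\varphi(0)$ we obtain $\eta(\overline\tau^2-2\sigma\overline\tau)/2\le\sigma\overline\tau$. Consequently, with $\xi_{k,j}=\nabla\psi(-\overline\tau u_k)$,

$$0<\overline\tau\le3\sigma/\eta,\qquad \|\xi_{k,j}\|\le3\Lambda\sigma/\eta.\tag{8}$$

*Step 3: The local data at $y_0$.* The function $T$ is differentiable at zero, and

$$\nabla h(0)=e_4/\theta-Ae_3-\eta e,\qquad \nabla T(0)=-(A+1/\theta)\,d_0,$$

where $d_0=e_3+ae$ and $a=\eta/(A+1/\theta)\le\eta\theta$. These two gradients span

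$$W_0=\operatorname{span}\{e_3+ae,\ e_4+\theta(Aa-\eta)e\}.$$

As before, the projections of $e_1$ and $e_2$ on $W_0$ have norm at most $2\theta$. For the function $\psi$ with index $j$ in iteration $0$, put $\xi_{0,j}=\nabla\psi(d_0)$. Then $\|\xi_{0,j}\|\le2\Lambda$.

*Step 4: The choice of $O$.* Let $O$ be uniformly distributed. For each $k\ge0$, the subspace $O^{\mathrm T}W_k$ and the number $T(y_k)$ do not depend on $O$. Moreover, $\xi_{k,j}$ is a Borel function of the restriction of $O$ to $O^{\mathrm T}W_k$.

Lemma 2.1 thus applies to each of the $(N+1)J$ inequalities

$$|\xi_{0,j}^{\mathrm T}e_i|\le3\theta\|\xi_{0,j}\|\quad(i=1,2),\qquad |\xi_{k,j}^{\mathrm T}u_{k+1}|\le3\theta\|\xi_{k,j}\|\quad(1\le k<N).\tag{9}$$

The probability that any of them fails is at most $2(N+1)J\exp(-(n-3)\theta^2/2)$. This is less than one if $n\ge5\theta^{-2}\log(2NJ)$, which is a condition of the form (2). Fix an $O$ for which all of (9) holds.

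*Step 5: From $y_0$ to $y_1$.* Let $j$ be arbitrary. After cancellation of the terms in $s_4$, the differentiable part of (1) has the gradient

$$q=-Ae_3-\eta e+\nabla\psi(y_1)$$

at $y_1$. Since $\|y_1-d_0\|\le2\theta$, (4) and (9) give

$$|e_i^{\mathrm T}\nabla\psi(y_1)|\le8\Lambda\theta\le\eta/60,\qquad i=1,2.$$

Hence $-e_i^{\mathrm T}q\in[\eta/2,1]$. At $y_1$, the subdifferential of $\gamma(s_i)$ plus the corresponding wall contains $[\theta,1/\theta]$. Also, $\|\Pi q\|\le1+2\Lambda<1/\theta$. Zero is thus an interior point of the subdifferential of the subproblem objective, and $y_1$ is the unique solution of (1).

On the ray $\{\alpha y_1:\alpha\ge0\}$, the norm term of $T$ equals $|\alpha-1|/\theta$. The walls are nonnegative and vanish at $\alpha=1$. The remaining terms have, at $\alpha=1$, the subgradient $y_1^{\mathrm T}(H+\eta\mathbf I)(y_1-e_3)$, whose absolute value is at most $4\theta<1/\theta$. The line search therefore returns $y_1$.

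*Step 6: From $y_k$ to $y_{k+1}$.* Let $1\le k<N$, let $j$ be arbitrary, and use the notation of Step 2. Put $\overline x=y_k-\overline\tau u_k$. By (4) and (8), $\|\overline x\|\le2$, so $\overline x$ is feasible. The walls vanish at $\overline x$.

The differentiable part of (1) has the gradient $q=H(y_k-e_3)+\xi_{k,j}$ at $\overline x$. We examine its three components.

(a) By the definition of $\overline\tau$, we have $-u_k^{\mathrm T}q\in\partial\gamma(\sigma-\overline\tau)$.

(b) By (7), (8) and (9),

$$|-u_{k+1}^{\mathrm T}q-\eta r\sigma|\le9\Lambda\theta\sigma/\eta=\tfrac9{20}\,\eta r\sigma(1-r).$$

By (6), $-u_{k+1}^{\mathrm T}q$ is an interior point of $\partial\gamma(r\sigma)$.

(c) We have $\|\Pi q\|\le2\sigma+3\Lambda\sigma/\eta<1/\theta$.

These relations show that $\overline x$ solves (1). Because (b) and (c) are strict, the subgradient inequality also shows that every solution satisfies $u_{k+1}^{\mathrm T}x=r\sigma$ and $\Pi(x-e_3)=0$. Every solution is thus of the form $y_k-\tau u_k$. Here $\tau>0$, since $\varphi(\tau)>\varphi(\overline\tau)$ for $\tau\le0$.

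The search direction is therefore $-u_k$. In terms of $s=u_k^{\mathrm T}x$, the objective on this ray is

$$\tfrac A2s^2-Br\sigma s+\gamma(s)+\text{constant}.$$

Since $\eta r^2\sigma\in\partial\gamma(r^2\sigma)$ and $B=(A+\eta)r$, its unique minimizer is $s=r^2\sigma$. This is the point $y_{k+1}$, and the proof is complete. $\square$

## 3. Consequences and Some Instances

In the example, the kinks of $\gamma$ absorb whatever small tilt the function $f$ gives to the search direction. All runs produce the same points, so the iterates cannot record what the rule has seen. A tilt large enough to escape would require knowledge of the previous search direction, and neither the local data nor $o(n)$ bits supply it.

Theorem 2.2 covers the following choices whenever the gradient of $f$ is $\Lambda L$-Lipschitz. Here $\phi$ is a convex function fixed in advance.

| $f(x,y)$ | Subproblem |
|---|---|
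| $0$ | generalized Frank-Wolfe |
| $\frac{c_l}2\lVert x-y\rVert^2$, with $c_l$ selected in any way among $J$ values | adaptive proximal gradient |
| $\phi(x)$ | Bregman proximal gradient |
| $\phi(x-y)$ | nonlinearly preconditioned gradient |
| $\frac12x^{\mathrm T}\mathbf Bx$, with $\mathbf B$ determined by $l$, $j$ and the local data | variable metric |

Full quasi-Newton updates and the proximal point method use more information, and are not covered.

Without a fixed strong convexity constant, the theorem shows that the arithmetic rate cannot be improved uniformly over starting points.

**Corollary 3.1** Let $N$ and $\Lambda$ be given, let $\mathbf X$ have a nonempty interior, and let $n/\log(2J)$ be sufficiently large. For every rule of size $J$ and curvature $\Lambda$ there are a starting point $x^{(0)}\ne x^*$ and a problem (NP), with $\mu=L/(4N+1)$, on which every run satisfies

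$$T(x^{(N)})-T^*\ge\frac{L\|x^{(0)}-x^*\|^2}{6(4N+1)}.$$

**Proof** Here $\rho=2N/(2N+1)$, so $r=\exp(-1/(2N))$ is less than $\rho$. Prefix the rule by one iteration with $f=0$, and apply Theorem 2.2 for $N+1$ iterations from an interior point of $\mathbf X$. Started at the point $y_1$ of that construction, the original rule multiplies the error by exactly $r^{2N}>1/3$ in $N$ iterations. Finally, $T(y_1)-T^*\ge\frac\mu2\|y_1-x^*\|^2$. $\square$

Second derivatives at the current point do not help either.

**Corollary 3.2** Theorem 2.2 remains true if $\nabla^2h(y)$ is added to the local data, provided that $h$ is required to be infinitely differentiable instead of quadratic.

**Proof** We use the normalization of the proof of Theorem 2.2. Fixing the Hessian argument at $A\mathbf I$ gives an ordinary rule. Construct the problem for this rule, and replace $h$ by

$$\tilde h(x)=h(x)-\tfrac12\sum_{k=0}^{N-1}\zeta\bigl(\varepsilon\log(\|x-y_k\|/t_0)\bigr)\,(x-y_k)^{\mathrm T}(H-A\mathbf I)(x-y_k).$$

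Here $\zeta:\Re\to[0,1]$ is smooth, equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$. The number $t_0>0$ is so small that the balls of radius $t_0$ around $y_0,\dots,y_N,x^*$ are disjoint.

Differentiation gives $\|\nabla^2\tilde h-A\mathbf I\|\le\|H-A\mathbf I\|+O(\varepsilon)$, uniformly in $x$. By (5), $\tilde h$ has the required constants $\mu$ and $L$ when $\varepsilon>0$ is small. Its Hessian equals $A\mathbf I$ near $y_0,\dots,y_{N-1}$, and its values and gradients at $y_0,\dots,y_N,x^*$ are those of $h$. The subproblems, and the optimality conditions of the line searches and of (NP), are therefore unchanged. $\square$

We next show that the restriction on $\log J$ in (2) has the correct order in $n$.

**Theorem 3.1** Let $0<\delta<1$. There is a rule of curvature one and size $J\le(33\kappa^2/\delta)^n$ which, on every problem (NP) and from every starting point, has a run with

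$$T(x^{(l+1)})-T^*\le\delta\,\bigl(T(x^{(l)})-T^*\bigr)\quad\text{for all }l.$$

**Proof** Put $\varepsilon=\delta\mu/(8\kappa)$ and $\mathbf B_w=\mu\mathbf I+ww^{\mathrm T}$. The rule consists of the functions $\frac12x^{\mathrm T}\mathbf B_wx$, where $w$ ranges over a net of mesh $\varepsilon/(2\sqrt L)$ in the ball of radius $\sqrt{L-\mu}$. A volume comparison gives such a net with at most $(1+4L/\varepsilon)^n\le(33\kappa^2/\delta)^n$ points.

Given $y$, let $d=x^*-y$ and $p=\nabla h(x^*)-\nabla h(y)-\mu d$. The function $h-\frac\mu2\|\cdot\|^2$ is convex with an $(L-\mu)$-Lipschitz gradient, so $\|p\|^2\le(L-\mu)p^{\mathrm T}d$. Take $w=p/\sqrt{p^{\mathrm T}d}$, or $w=0$ if $p=0$. Then $w$ lies in the ball, and $\mathbf B_wd=\nabla h(x^*)-\nabla h(y)$. Thus $x^*$ solves the subproblem with the matrix $\mathbf B_w$.

A nearest net point $w'$ satisfies $\|\mathbf B_{w'}-\mathbf B_w\|\le\varepsilon$. By strong convexity, its subproblem solution satisfies $\|\overline x-x^*\|\le\varepsilon\|d\|/\mu$. The vector

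$$\nabla h(\overline x)-\nabla h(y)-\mathbf B_{w'}(\overline x-y)$$

is a subgradient at $\overline x$ of the restriction of $T$ to $\mathbf X$, and has norm at most $4L\|d\|$. Hence

$$T(\overline x)-T^*\le4\kappa\varepsilon\|d\|^2=\delta\tfrac\mu2\|d\|^2\le\delta\,(T(y)-T^*).\qquad\square$$

## 4. Differentiable Programming

One might expect the lower bound to follow simply from the algorithm's lack of memory. We now show that it does not. When $g=0$, a fixed function $f$, satisfying the assumptions of Ref. 1, can store a momentum vector in the iterate.

The method being imitated alternates a search towards an auxiliary point with a steepest descent step. This scheme is due to Nesterov, Gasnikov, Guminov and Dvurechensky (Ref. 15); we use a normalized and restarted variant. The new feature is its realization by a single convex approximating function.

**Theorem 4.1** Let $x^{(0)}$, $R$, $\mu$ and $L$ be given. Put $K=\lceil23\sqrt\kappa\,\rceil$, let $N$ be a positive multiple of $2K$, and let $n\ge2N$. There are a radius $R'>R$ and a continuous function $f(x,y)$, convex in $x$ with an $L$-Lipschitz gradient in $x$, with the following property.

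Assume that $\mathbf X$ contains the ball of radius $R'$ around $x^{(0)}$, that $g=0$, and that $\|x^{(0)}-x^*\|\le R$. If each $\overline x^{(l)}$ is an extreme point of the solution set of (1), then

$$T(x^{(N)})-T^*\le\tfrac12LR^2\,2^{-N/K}.\tag{10}$$

**Proof** Take $x^{(0)}=0$, write $N=2KS$, and put

$$R_s=2^{-s}\sqrt\kappa\,R,\qquad b_s=\frac{2R_s}{\sqrt K},\qquad \varepsilon=\frac{R_S}{4\sqrt K},\qquad \theta=\frac1{96K^2}.$$

The right-hand side of (10) equals $\mu R_S^2/2$.

*Step 1: The function $f$.* Let $Q$ be a finite $\varepsilon$-net of the ball $\|x\|\le2R_0$, and let $U$ be a finite $\theta$-net of the unit sphere. A *word* is a sequence of at most $N$ letters $(q_i,\sigma_i,u_i)\in Q\times\{-1,1\}\times U$, indexed from zero.

For a nonempty word $\omega$ with last index $l$, let $s=\lfloor l/(2K)\rfloor$ and

$$v(\omega)=q_{2Ks}+b_s\sum_{2Ks<i<l,\ i\text{ odd}}u_i.$$

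Choose a vector $a(\omega)$ within distance $\varepsilon\theta$ of

$$\begin{cases}\sigma_l\,(v(\omega)-q_l)+\varepsilon u_l,& l\text{ even},\\ \varepsilon u_l,& l\text{ odd}.\end{cases}\tag{11}$$

There are finitely many words, so the choice can be made with any $n$ or fewer of these vectors linearly independent. Put

$$\overline a=\max_\omega\|a(\omega)\|,\qquad \tau=\frac{\varepsilon^2\mu R_S}{16L\overline a^3}.$$

Let $C(\omega)$ consist of the points of norm at most $3R_0$ that are linear combinations of the vectors of the nonempty prefixes of $\omega$, with coefficient at least $\tau$ on $a(\omega)$. For the empty word, let $C(\omega)=\{0\}$.

These compact sets are pairwise disjoint. Indeed, two words involve at most $2N\le n$ vectors, so a common point would have a unique representation, and each word would be a prefix of the other. Choose $\Delta\in(0,R_0]$ such that distinct sets are at distance at least $3\Delta$. [Distances to empty sets are taken to be infinite.]

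Let $\chi(t)=\max\{0,\min\{1,2-t\}\}$. If $\omega'$ is the word $\omega$ followed by the letter $(q,\sigma,u)$, define

$$\lambda_{\omega'}(y)=\chi\bigl(\operatorname{dist}(y,C(\omega))/\Delta\bigr)\,\chi\bigl(\|y-q\|/\varepsilon\bigr).$$

Let $P(y)$ be the convex hull of zero and all the vectors $\lambda_{\omega'}(y)a(\omega')$. Choose $\Theta$ so large that

$$\frac{R_0}{\Theta}\le\min\Bigl\{\frac\varepsilon4,\ \frac{\varepsilon\Delta}{8NR_0},\ \frac{\varepsilon^2\theta}{2\overline a}\Bigr\},\tag{12}$$

and set

$$f(x,y)=\tfrac L2\operatorname{dist}^2\bigl(x-y,\ \Theta P(y)\bigr),\qquad R'=3R_0+\Theta\overline a.$$

This function has the stated regularity and does not depend on $T$. Since $0\in P(y)$, we have $\nabla_xf(y,y)=0$.

*Step 2: The subproblem.* The point $x^*$ is interior to $\mathbf X$, so $T(0)-T^*\le LR^2/2=\mu R_0^2/2$. The level set $\{T\le T(0)\}$ thus lies within distance $R_0$ of $x^*$, and in the interior of $\mathbf X$. All line searches are therefore unconstrained.

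Suppose that (10) fails. By monotonicity and strong convexity, every iterate $y=x^{(l)}$ with $l\le N$ then has a gradient $p$ with

$$\mu R_S\le\|p\|\le LR_0.$$

The unconstrained solutions of (1) are the points $y+\Theta\pi-p/L$, where $\pi$ minimizes $p^{\mathrm T}\pi$ over $P(y)$. They are all feasible. An extreme solution corresponds to a vertex $\pi$ of $P(y)$.

*Step 3: The iterate records the word.* We claim that there are words $\omega_l$ of length $l$, each extending the preceding one, such that

$$\operatorname{dist}(x^{(l)},C(\omega_l))\le l\Delta/N.\tag{13}$$

This is clear for $l=0$. Assume it for some $l<N$, and put $y=x^{(l)}$. Only the one-letter extensions of $\omega_l$ can have a nonzero weight at $y$.

Consider a letter with $\|q-y\|\le\varepsilon$ and $\bigl\|u+p/\|p\|\bigr\|\le\theta$. If $l$ is even, choose its sign so that $\sigma p^{\mathrm T}(v-q)\le0$, where $v$ is the point appearing in (11). This letter has weight one. Comparison with it shows that the selected vertex satisfies

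$$p^{\mathrm T}\pi\le-(1-2\theta)\varepsilon\|p\|\le-\varepsilon\|p\|/2.\tag{14}$$

Hence $\pi=\lambda a(\omega_{l+1})$ for an extension $\omega_{l+1}$ of $\omega_l$, with

$$\varepsilon/(2\overline a)\le\lambda\le1,\qquad \|q_l-y\|\le2\varepsilon.$$

Write $x^{(l+1)}=y+\alpha(\pi+w)$, where $w=-p/(L\Theta)$. By (12) and (14), $\varepsilon/4\le\|\pi+w\|\le2\overline a$. The step has length at most $2R_0$, so $\alpha\le8R_0/\varepsilon$ and $\alpha\|w\|\le\Delta/N$.

The new gradient is orthogonal to $\pi+w$, and therefore

$$\varepsilon\|p\|/2\le-p^{\mathrm T}(\pi+w)\le L\alpha\|\pi+w\|^2.$$

This gives $\alpha\lambda\ge\tau$. Add $\alpha\lambda a(\omega_{l+1})$ to a point of $C(\omega_l)$ nearest to $y$. The result lies within $(l+1)\Delta/N$ of $x^{(l+1)}$, and hence has norm at most $3R_0$. It belongs to $C(\omega_{l+1})$, which proves (13).

*Step 4: The two kinds of iteration.* The search direction is a positive multiple of $d=a(\omega_{l+1})+w/\lambda$. By (12), $d$ is within $2\varepsilon\theta$ of the vector (11).

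Let $l$ be even, and put $v=v(\omega_{l+1})$. Then $\|v-x^{(l)}-\sigma_ld\|\le4\varepsilon$. The gradient $p'$ at $x^{(l+1)}$ is orthogonal to $d$, so

$$|p'^{\mathrm T}(v-x^{(l+1)})|\le4\varepsilon\|p'\|.\tag{15}$$

Let $l$ be odd. By (11) and (14),

$$p^{\mathrm T}u_l\le-(1-3\theta)\|p\|,\qquad p^{\mathrm T}d\le-(1-2\theta)\varepsilon\|p\|,\qquad \|d\|\le(1+2\theta)\varepsilon.$$

Consequently,

$$\Bigl\|u_l+\frac p{\|p\|}\Bigr\|\le\sqrt{6\theta}=\frac1{4K},\qquad T(x^{(l)})-T(x^{(l+1)})\ge\frac{(p^{\mathrm T}d)^2}{2L\|d\|^2}\ge\frac{\|p\|^2}{4L}.\tag{16}$$

*Step 5: The rate.* We show by induction that $T(x^{(2Ks)})-T^*\le\mu R_s^2/2$ for $0\le s\le S$. This holds for $s=0$. Assume it for some $s<S$, so that $\|x^{(2Ks)}-x^*\|\le R_s$.

For $k=1,\dots,K$, let $z_k$, $p_k$, $\delta_k$ and $\hat u_k$ be the iterate, gradient, objective error and selected element of $U$ in iteration $2Ks+2k-1$. Let $\delta_{K+1}=T(x^{(2K(s+1))})-T^*$. Define

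$$v_1=q_{2Ks},\qquad v_{k+1}=v_k+b_s\hat u_k.$$

Then $\|v_1-x^*\|\le2R_s$ and $\|v_k-x^*\|\le4\sqrt KR_s$. The iteration that produces $z_k$ uses $v=v_k$. By convexity, (15) and (16),

$$\frac{\delta_k}{\|p_k\|}\le\frac{p_k^{\mathrm T}(z_k-x^*)}{\|p_k\|}\le\frac{p_k^{\mathrm T}(v_k-x^*)}{\|p_k\|}+4\varepsilon\le-\hat u_k^{\mathrm T}(v_k-x^*)+\frac{2R_s}{\sqrt K}.$$

Moreover,

$$-2b_s\hat u_k^{\mathrm T}(v_k-x^*)=\|v_k-x^*\|^2-\|v_{k+1}-x^*\|^2+b_s^2.$$

Summation gives

$$\sum_{k=1}^K\frac{\delta_k}{\|p_k\|}\le4\sqrt KR_s.$$

By (16) and monotonicity, we also have

$$\sum_{k=1}^K\frac{\|p_k\|^2}{\delta_k^2}\le4L\sum_{k=1}^K\Bigl(\frac1{\delta_{k+1}}-\frac1{\delta_k}\Bigr)\le\frac{4L}{\delta_{K+1}}.$$

Hölder's inequality now yields

$$K^3\le\Bigl(\sum_{k=1}^K\frac{\delta_k}{\|p_k\|}\Bigr)^2\sum_{k=1}^K\frac{\|p_k\|^2}{\delta_k^2}\le\frac{64KLR_s^2}{\delta_{K+1}}.$$

Since $K^2\ge512\kappa$, we obtain $\delta_{K+1}\le\mu R_s^2/8=\mu R_{s+1}^2/2$. This completes the induction, and the case $s=S$ contradicts the assumed failure of (10). $\square$

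The function just constructed is a rule of size one and curvature one. For large $n$, Theorem 2.2 therefore applies to the same $f$, feasible set, starting point and radius $R$. On differentiable problems, this method has an error of at most $LR^2\exp(-\Omega(N/\sqrt\kappa))$. On some problem (NP), its error is $cLR^2r^{2N}$, where $r$ may be taken arbitrarily close to $\rho=1-2/(\kappa+1)$. For large $\kappa$, Theorem 2.2 is thus false if $g$ is required to vanish.

## 5. Discussion

For composite problems in high dimensions, with exact line searches and uniformly smooth models built from local data, the freedom in the function $f$ does not improve the worst-case linear rate. The quadratic subproblem of Ref. 3, with $c=(L+\mu)/2$, is already optimal. A better factor requires a number of additional bits per iteration proportional to the dimension, and Theorem 3.1 shows that this order suffices when the bits are supplied as advice.

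Theorem 4.1 shows that a proof of the lower bound must control what the iterate itself can store. Its function $f$ involves an enormous polytope and exact arithmetic, and is not proposed for computation.

Three questions remain open. Theorem 2.2 does not cover the Armijo rules of Ref. 1, under which $f$ also influences the steplength. It does not cover functions $f$ whose gradients are not Lipschitz, or have Lipschitz constants of order $L\sqrt n$ or more. Finally, we do not know whether Theorem 4.1 extends to arbitrary starting points or to arbitrary solutions of the subproblems.
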